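\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\title{Extracting Stochastic Weighted Automata from Language Models:\\ Sharp Exponents for Approximate Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hn}[1]{\|#1\|_{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mat{H}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Kst}{K_{\mathrm{st}}}
\DeclareMathOperator{\Span}{Span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

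\begin{abstract}
A language model over a one-letter alphabet can be approximated by a weighted finite automaton (WFA) with $k$ states whose spectral-norm error is the singular number $\sigma_k$ of its Hankel matrix. This automaton may assign negative values to strings. We determine how many states are needed if the approximation must itself be a language model. Suppose that $\sigma_k\le\sigma$ for a small constant $\sigma$, and that we accept an error $\sigma^\alpha$. The worst-case number of states is then $\exp(\Theta(k^{1/r}))$, where $r=1$ if $1/2<\alpha<1$, and $r$ is the even integer with $r<1/\alpha<r+2$ when there is one. The exponent therefore moves by jumps through $1,\frac12,\frac14,\frac16,\dots$. The lower bounds come from explicit models and hold against every WFA with nonnegative values, whatever the signs of its weights. The upper bounds come from an extraction procedure that applies to any black box and returns a probability distribution.
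\end{abstract}

\section{Introduction}

One reason to extract a weighted finite automaton (WFA) from a language model is to use the automaton in its place. Over a one-letter alphabet, \citet{LPR} showed that this can be done almost optimally with no knowledge of the model's structure. They measure the error by the spectral norm of the Hankel matrix. Using Adamyan--Arov--Krein (AAK) theory, they obtain a WFA with $k$ states whose error is arbitrarily close to the singular number $\sigma_k$, which no WFA of that size can beat.

As they note in their conclusion, the output need not be a probability distribution, and they mention quadratic automata \citep{Bailly} among the partial remedies. It is natural to ask whether their guarantee can be kept, with somewhat more states or a somewhat larger error, when negative values are forbidden. It is not even clear that the number of states can be bounded in terms of $k$ and the error: the obvious nonnegative approximation is a table of probabilities, whose size depends on the length of the strings.

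We show that such a bound exists and we find its exponent. Suppose that $k$ unconstrained states achieve a small constant error $\sigma$. The worst-case cost of an error $\sigma^\alpha$ without negative values is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
$\alpha$ & $(\frac12,1)$ & $(\frac14,\frac12)$ & $(\frac16,\frac14)$ & $(\frac18,\frac16)$ & $\cdots$\\ \hline
$\log(\text{number of states})$ & $\Theta(k)$ & $\Theta(k^{1/2})$ & $\Theta(k^{1/4})$ & $\Theta(k^{1/6})$ & $\cdots$
\end{tabular}
\end{center}
The exponents $\frac13,\frac15,\dots$ are missing for a simple reason. A real random variable with a large mean has large even moments, while any given odd moment beyond the first can vanish. The first fact drives our upper bounds, and the second our lower bounds.

\paragraph*{Contributions}
\begin{itemize}
\item For each column of the table we construct language models attaining the lower bound. For the first column they are linear recurrent networks with fewer than $k$ hidden units.
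\item We give a matching extraction procedure. It applies to Hankel matrices of infinite rank, and the size of its output does not depend on the length of the strings.
\item We construct models concentrated on strings of length less than $n$ for which $(\log n)^{O(1)}$ unconstrained states give error $\varepsilon$, while no nonnegative WFA with $n^{1-\varepsilon}$ states improves on the zero automaton by more than $2\varepsilon$.
\end{itemize}

\section{Background}

\subsection{Notation}

We identify a string over one letter with its length in $\N=\{0,1,\dots\}$, and extend sequences on $\N$ by zero to $\Z$. The spectral and Frobenius norms of a matrix are $\norm{\cdot}$ and $\norm{\cdot}_F$. We write $\ee(\theta)=\exp(2\pi\mathrm{i}\theta)$. The transform of a summable sequence $v$ is $\wt v(\theta)=\sum_n v(n)\ee(n\theta)$, and $*$ is convolution on $\Z$.

A $Q$-periodic function $P$ is also viewed as a function on $\Z_Q=\Z/Q\Z$. Its mean over a period is $\E P$, and its Fourier coefficients are defined by $P(n)=\sum_{\xi\in\Z_Q}\wh P(\xi)\ee(n\xi/Q)$. Norms of $\wh P$ are taken with respect to counting measure.

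\subsection{Hankel Matrices and WFAs}

The Hankel matrix of $v:\N\to\C$ is $\H_v(i,j)=v(i+j)$. We set $\hn{v}=\norm{\H_v}$, and call the rank of $\H_v$ the \emph{rank} of $v$. We will use the standard inequalities
\begin{equation}\label{eq:basic}
\hn{v}\le\norm{\wt v}_\infty\le\norm{v}_1,\qquad
\sum_n(n+1)|v(n)|^2=\norm{\H_v}_F^2\le\operatorname{rank}(v)\,\hn{v}^2 .
\end{equation}
A WFA with $K$ states computes $h(n)=\boldsymbol\alpha^\top\mat A^n\boldsymbol\beta$, where $\boldsymbol\alpha,\boldsymbol\beta\in\R^K$ and $\mat A\in\R^{K\times K}$. A real sequence has this form exactly when its rank is at most $K$ \citep{CP,Fliess}. We identify a WFA with the sequence it computes.

\begin{definition}
A WFA $h$ is \textbf{nonnegative} if $h(n)\ge0$ for all $n$. It is \textbf{stochastic} if in addition $\sum_nh(n)=1$. In both cases its weights may have any sign.
\end{definition}

\subsection{Language Models}

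A \emph{language model} is a probability distribution $f$ on $\N$. It can be specified by the odds of stopping after $n$ letters, given that it has not stopped earlier. A \emph{linear RNN} with $m$ hidden units has a state $\mat x_n\in\R^m$ with $\mat x_{n+1}=\mat W\mat x_n$ and a softmax output, so that the logarithm of these odds is an affine function of $\mat x_n$.

\subsection{AAK Theory}

The Hankel matrix of a language model is compact, with singular numbers $1\ge\sigma_0(f)\ge\sigma_1(f)\ge\cdots$.

\begin{theorem}[\citealp{AAK}]
The minimum of $\hn{f-g}$ over sequences $g$ of rank at most $k$ is $\sigma_k(f)$.
\end{theorem}

\citet{LPR} apply this theorem to the restriction of $f$ to $\{0,\dots,n\}$. From these values alone they obtain a sequence $g$ of rank at most $k$ with
\begin{equation}\label{eq:lpr}
\hn{f-g}\le\sigma_k(f)+2\sum_{i>n}f(i).
\end{equation}

\section{Approximate Minimization with Nonnegative Values}

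\subsection{Problem Formulation}

Let $K_+(k,\sigma,\eta)$ be the least $K$ such that every language model $f$ with $\sigma_k(f)\le\sigma$ admits a nonnegative WFA $h$ with at most $K$ states and $\hn{f-h}\le\eta$. If there is no such $K$, it is infinite. Define $\Kst(k,\sigma,\eta)$ in the same way with $h$ stochastic, so that $K_+\le\Kst$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $r<r'$ be consecutive terms of the sequence $1,2,4,6,8,\dots$, and let $0<\sigma<1$. There are $b,B>0$, depending only on $r$ and $\sigma$, such that for all sufficiently large $k$:
\begin{enumerate}
\item[(i)] if $\eta\le\sigma^{1/r'}/64$, then $K_+(k,\sigma,\eta)\ge\exp(b\,k^{1/r})$;
\item[(ii)] if $\eta\ge C\sigma^{1/r}$, then $\Kst(k,\sigma,\eta)\le\exp(B\,k^{1/r})$.
\end{enumerate}
\end{theorem}

If $1/r'<\alpha<1/r$ and $\sigma$ is small enough, both parts apply to $\eta=\sigma^\alpha$, which gives the table in the introduction. The theorem also locates each jump of the exponent up to an absolute constant factor in $\eta$. We prove (i) in Section~\ref{sec:lower}. The procedure behind (ii) is described in Section~\ref{sec:alg} and analysed in Section~\ref{sec:error}.

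\subsection{Assumptions}

The lower bound uses only the rank of $h$ and the sign of its values. It therefore covers probabilistic automata, and it covers quadratic automata with $b/2$ in place of $b$, since the square of a sequence of rank $m$ has rank at most $m^2$. It also holds over any alphabet: extend $f$ by zero, and look at the block of the Hankel matrix indexed by the powers of one letter. It does not concern devices that clip the output of a WFA at zero, which are in general not WFAs of comparable size.

The upper bound needs a one-letter alphabet and the value of $\sigma$. It accesses the black box only through finitely many values $f(n)$.

\subsection{Periodic Language Models}

All our examples have periodic stopping odds. The next lemma reduces their analysis to Fourier analysis on a finite group.

\begin{lemma}\label{lem:periodic}
Let $P>0$ be $Q$-periodic with $\E P=1$, and let $0<\delta\le1/10$. Let $f$ be the language model with stopping odds $\lambda P(n)$, where $\lambda=\delta/Q$.
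\begin{enumerate}
\item[(a)] For every $j\in\N$, we have $\sum_{n\ge jQ}f(n)\le(1+\delta)^{-j}$.
\item[(b)] If $0\le\kappa\le1$ and at most $k$ coefficients of $P$ have modulus greater than $\kappa$, then $\sigma_k(f)\le\kappa/2+5\delta$.
\item[(c)] Let $\psi:\Z_Q\to\R$ satisfy $\norm{\wh\psi}_1\le1$, let $t\ge0$, and suppose that $\psi>t$ on at most a fraction $\nu$ of $\Z_Q$. Then every nonnegative WFA $h$ with $K$ states satisfies
\begin{equation}\label{eq:test}
\hn{f-h}\ge\tfrac12\E[P\psi]-5\delta-2t-3\sqrt{K\nu}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f(n)=\lambda P(n)\prod_{i\le n}(1+\lambda P(i))^{-1}$. Define $\rho\in(0,1)$ by
\[
\rho^{-Q}=\prod_{i<Q}(1+\lambda P(i))\in[1+\delta,e^\delta].
\]
The probability of reaching length $jQ$ is $\rho^{jQ}$. This shows that $f$ has total mass one and proves (a).

We compare $f$ with $f^\circ(n)=\frac12(1-\rho^2)\rho^nP(n)$. If $j=\lfloor n/Q\rfloor$, both $\rho^n$ and $\prod_{i\le n}(1+\lambda P(i))^{-1}$ lie in $[\rho^{(j+1)Q},\rho^{jQ}]$. Writing $\rho=e^{-x}$, we have $\lambda e^{-\delta}\le x\le\lambda$, so $\frac12(1-\rho^2)\in[xe^{-x},x]\subseteq[\lambda e^{-2\delta},\lambda]$. Hence $e^{-3\delta}\le f^\circ/f\le e^\delta$, and
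\begin{equation}\label{eq:close}
\hn{f-f^\circ}\le\norm{f-f^\circ}_1\le3\delta .
\end{equation}

Let $u(i)=\sqrt{1-\rho^2}\,\rho^i$, and consider the unit vectors $\mat u_\xi(i)=u(i)\ee(i\xi/Q)$. The weights $w(y)=\sum_{i\equiv y}u(i)^2$ form a probability distribution on $\Z_Q$, and the ratio of any two is at most $e^{2\delta}$. Thus $|Qw(y)-1|\le3\delta$ for all $y$. The same bound holds for the cyclic convolution $w_2$ of $w$ with itself.

By Parseval's identity, the matrix $\mat U$ with columns $\mat u_\xi$ satisfies $\norm{\mat U}^2\le1+3\delta$. Since $\H_{f^\circ}=\frac12\mat U\operatorname{diag}(\wh P)\mat U^\top$, keeping the $k$ largest diagonal entries gives $\sigma_k(f)\le\frac12(1+3\delta)\kappa+3\delta$. This proves (b).

For (c), note that $|\psi|\le1$. We may therefore assume $\hn{f-h}\le1$, so that $\hn h\le2$. For a bounded sequence $v$, put
\[
\Lambda(v)=\sum_{i,j}u(i)u(j)\psi(i+j)v(i+j)=\sum_\xi\wh\psi(\xi)\,\mat u_\xi^\top\H_v\mat u_\xi .
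\]
Then $|\Lambda(v)|\le\hn v$. We have $\Lambda(f^\circ)=\frac12\sum_yw_2(y)P(y)\psi(y)\ge\frac12\E[P\psi]-\frac32\delta$, and so $\Lambda(f)\ge\frac12\E[P\psi]-5\delta$ by \eqref{eq:close}.

Let $S=\{\psi>t\}$. Since $h\ge0$ and $\psi\le t+\mathbf 1_S$, the Cauchy--Schwarz inequality and \eqref{eq:basic} give
\[
\Lambda(h)\le t\hn h+\norm{\H_h}_F\sqrt{w_2(S)}\le2t+2\sqrt{K(1+3\delta)\nu}\le2t+3\sqrt{K\nu}.
\]
Subtracting the two estimates proves \eqref{eq:test}.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Let $Q=p_1\cdots p_d$ be a product of distinct odd primes. By the Chinese remainder theorem, the residues of $n$ modulo the $p_j$ are independent under $\E$. The characters of $\Z_Q$ are the functions $\ee(n\sum_j\zeta_j/p_j)$ with $\zeta_j\in\Z_{p_j}$. We index Fourier coefficients by $\zeta=(\zeta_1,\dots,\zeta_d)$, and call the number of nonzero coordinates the \emph{level} of $\zeta$.

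We will bias each of the $d$ residues slightly. A nonnegative approximation that reproduces these biases must put constant mass on an exponentially small fraction of $\Z_Q$. The task is to do this while creating as few large Fourier coefficients as possible.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Set $a=\sigma^{1/r'}/8$ and $d=\lfloor(k^{1/r}-1)/2\rfloor$, and write $c_j(n)=\cos(2\pi n/p_j)$. We construct $P>0$ with $\E P=1$ such that:
\begin{enumerate}
\item[(P1)] $\E[Pc_j]\ge2a/3$ for every $j$;
\item[(P2)] at most $(2d+1)^r\le k$ coefficients of $P$ have modulus greater than $(2a)^{r'}$.
\end{enumerate}

\emph{The case $r=1$.} Let $P=\prod_jP_j$, where $P_j=\exp(2ac_j)/\E\exp(2ac_j)$. The Laurent series of $\exp(az+az^{-1})$ equals $1+az+az^{-1}$ plus a series with nonnegative coefficients of total sum $e^{2a}-1-2a\le3a^2$. Hence $2a/3\le\wh P_j(\pm1)\le2a$, and the coefficients of $P_j$ outside $\{0,\pm1\}$ lie in $[0,3a^2]$. This gives (P1). Since $\wh P(\zeta)=\prod_j\wh P_j(\zeta_j)$, a coefficient can exceed $4a^2$ only if $\zeta$ is zero or a signed unit vector, which gives (P2).

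\emph{The case of even $r$.} Let $q=2^{r+1}/(2^{r+1}+1)$, and take the mixture of two Riesz products
\[
P=q\prod_{j=1}^d(1+2ac_j)+(1-q)\prod_{j=1}^d(1-4ac_j).
\]
It is positive because $4a<1$. Its coefficients vanish outside $\{0,\pm1\}^d$, and on this set the coefficients of level $\ell$ equal $qa^\ell+(1-q)(-2a)^\ell$. At level one this is $a(2^{r+1}-2)/(2^{r+1}+1)\ge2a/3$, which gives (P1). At the odd level $r+1$ it is zero. At all levels $\ell\ge r+2=r'$ its modulus is at most $(2a)^{r'}$. At most $(2d+1)^r$ elements of $\{0,\pm1\}^d$ have level at most $r$, which gives (P2).

\emph{Conclusion.} Apply Lemma~\ref{lem:periodic} with $\delta=\min\{\sigma/10,a/240\}$. Since $(2a)^{r'}\le\sigma$, part (b) gives $\sigma_k(f)\le\sigma$. In part (c) take $\psi=\frac1d\sum_jc_j$ and $t=a/16$. The $c_j$ are independent, centred and bounded by one, so Hoeffding's inequality allows $\nu=\exp(-a^2d/512)$. If a nonnegative WFA with $K$ states has error at most $\sigma^{1/r'}/64=a/8$, then
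\[
3\sqrt{K\nu}\ge\frac a3-\frac a{48}-\frac a8-\frac a8=\frac a{16},
\qquad\text{and so}\qquad
K\ge\Big(\frac a{48}\Big)^2\exp\Big(\frac{a^2d}{512}\Big).\qedhere
\]
\end{proof}

For $r=1$, the logarithm of the stopping odds is $2a\sum_jc_j(n)$ plus a constant. The model is thus a linear RNN with $2d<k$ hidden units, whose recurrence consists of $d$ plane rotations.

The truncation used in \eqref{eq:lpr} is itself a nonnegative WFA, with about $n$ states. Our second example shows that it can be nearly incompressible among nonnegative WFAs, even when AAK theory compresses it to polylogarithmic size.

\begin{theorem}\label{thm:extreme}
For every $\varepsilon\in(0,1)$ there is a constant $D$ such that, for infinitely many $n$, some language model $f$ has the following properties:
\begin{enumerate}
\item[(a)] $\sum_{i\ge n}f(i)\le\varepsilon$, and $\sigma_k(f)\le\varepsilon$ for some $k\le(\log n)^D$;
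\item[(b)] $\hn f\le\frac12+\varepsilon$, and $\hn{f-h}\ge\frac12-\varepsilon$ for every nonnegative WFA $h$ with at most $n^{1-\varepsilon}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/10$. Choose an integer $m$ with $(1-\delta)^m\le\delta$, set $a=(1-\delta)^{1/m}$, and choose an integer $\ell$ with $a^\ell\le\delta$. For a large integer $x$, let $p_1,\dots,p_d$ be the primes in $(x,2x]$. Apply Lemma~\ref{lem:periodic} to
\[
P(i)=\prod_{j=1}^d\big(1-a+ap_j\mathbf 1[p_j\mid i]\big).
\]
The tail bound holds with $n=n_0Q$, where $n_0$ depends only on $\varepsilon$. The coefficient $\wh P(\zeta)$ is $a$ raised to the level of $\zeta$, so at most $k=(2x^2)^\ell$ coefficients exceed $\delta$. Hence $\sigma_k(f)\le\varepsilon$. The prime number theorem gives $\log n\sim x$, which proves (a).

Lemma~\ref{lem:periodic}(b) with $\kappa=1$ gives $\sigma_0(f)\le\frac12+\varepsilon$. Let $Y(i)=\frac1d\sum_j\mathbf 1[p_j\mid i]$ and $\psi=Y^m$. Then $\norm{\wh\psi}_1\le\norm{\wh Y}_1^m=1$, and Jensen's inequality gives $\E[P\psi]\ge\E[PY]^m\ge a^m=1-\delta$. If $\psi(i)>\delta$, more than $(1-\delta)d$ of the primes divide $i$. Since $x^d\le Q\le(2x)^d$, the fraction of such $i$ is at most
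\[
2^dx^{-(1-\delta)d}\le4^dQ^{\delta-1}\le Q^{2\delta-1}
\]
once $x^\delta\ge4$. With $t=\delta$, inequality \eqref{eq:test} yields $\hn{f-h}\ge\frac12-8\delta-3(KQ^{2\delta-1})^{1/2}$. For $K\le n^{1-10\delta}$, the last term tends to zero as $x\to\infty$.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

We now describe the procedure for Theorem~\ref{thm:main}(ii). Its input is a language model $f$ with $\sigma_k(f)\le\sigma$, together with $r\in\{1,2,4,6,\dots\}$. It cuts $f$ into pieces according to length, selects the important frequencies of each piece, and averages the piece against a nonnegative kernel that almost preserves them. Throughout,
\[
A=\lceil32\sigma^{-3}\rceil,\qquad\text{and at scale $s\in\N$ we write}\quad N=2^s,\quad Q=AN.
\]

\paragraph*{Splitting by Length}
Let $\chi_s$ vanish outside $(2^{s-1},2^{s+1})$, equal $1$ at $2^s$, and be linear on $[2^{s-1},2^s]$ and on $[2^s,2^{s+1}]$. Then $\sum_{s\ge0}\chi_s(n)=1$ for $n\ge1$. For any sequence $v$ we write $v_s=\chi_sv$. Let $m_s=\norm{f_s}_1$, and let $\mathcal S=\{s:m_s\ge\sigma^2\}$ be the set of \emph{heavy} scales. There are at most $\sigma^{-2}$ of them. They can be found by reading $f$, one scale at a time, until the remaining mass is below $\sigma^2$.

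\paragraph*{Selecting the Frequencies}
If $r=1$, we first use \eqref{eq:lpr} to obtain $g$ of rank at most $k$ with $\hn{f-g}\le2\sigma$. For each heavy scale, let
\[
\Gamma_s=\begin{cases}
\{\xi\in\Z_Q:|\wt{g_s}(\xi/Q)|>1/A\}&\text{if }r=1,\\[2pt]
\{\xi\in\Z_Q:|\wt{f_s}(\xi/Q)|>(12\sigma)^{1/r}\sqrt{m_s}\}&\text{if $r$ is even.}
\end{cases}
\]
Let $\Span(\xi_1,\dots,\xi_j)\subseteq\Z_Q$ be the set of sums of at most $2r$ terms taken from $\pm\xi_1,\dots,\pm\xi_j$, allowing repetitions and the empty sum. We choose $\xi_j\in\Gamma_s\setminus\Span(\xi_1,\dots,\xi_{j-1})$ for as long as this is possible. After $d=d_s$ steps we have $\Gamma_s\subseteq\Span(\xi_1,\dots,\xi_d)$.

\paragraph*{Smoothing a Piece}
The next lemma turns these generators into a nonnegative WFA $h^{(s)}$. The kernel in its proof is a variant of the Bochner--Fej\'er kernel.

\begin{lemma}\label{lem:smooth}
For each heavy scale there are a probability distribution $\mu_s$ on the integers in $[-N/A,N/A]$ and a nonnegative WFA $h^{(s)}$ with at most $(4rA^5)^{d_s+1}$ states such that:
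\begin{enumerate}
\item[(a)] $|1-\wt{\mu_s}(\xi/Q)|\le3/A$ for all $\xi\in\Gamma_s$;
\item[(b)] $\norm{h^{(s)}}_1=m_s$ and $\norm{h^{(s)}-\mu_s*f_s}_1\le24m_s/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=2rA^5$ and $\xi_0=1$. Let $p$ be the law of $\sum_{j=0}^dx_j\xi_j\in\Z_Q$, where the $x_j$ are independent and uniform in $\{0,\dots,L-1\}$. Define the nonnegative $Q$-periodic function
\[
F(y)=\frac1Q\Big|\sum_\zeta\sqrt{p(\zeta)}\,\ee(y\zeta/Q)\Big|^2 .
\]
It has mass one on each period and at most $(2L)^{d+1}$ nonzero Fourier coefficients. A translation by $\pm\xi_j$ moves $p$ by at most $1/L$ in total variation. So if $\xi$ is a sum of $\ell$ such terms, then
\begin{equation}\label{eq:fejer}
1\ge\sum_{y\in\Z_Q}F(y)\ee(y\xi/Q)=\sum_\zeta\sqrt{p(\zeta)p(\zeta+\xi)}\ge\sum_\zeta\min\{p(\zeta),p(\zeta+\xi)\}\ge1-\frac\ell L .
\end{equation}

Take $\xi=1$ and use $1-\cos2\pi\theta\ge8\theta^2$ for $|\theta|\le\frac12$. Within the period $(-Q/2,Q/2]$, the mass of $F$ on $|y|>N/A$ is then at most $A^4/(8L)\le1/A$. Let $F_0:\Z\to\R$ equal $F$ on $|y|\le N/A$ and zero elsewhere, and set $\mu_s=F_0/\norm{F_0}_1$. Then $\norm{\mu_s-F_0}_1\le1/A$. For $\xi\in\Gamma_s$, inequality \eqref{eq:fejer} gives $|1-\wt{\mu_s}(\xi/Q)|\le2r/L+2/A\le3/A$, proving (a).

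For an integer $x\in(N/2,2N)$, define
\[
\phi_x(n)=e^{-(n-x)/N}F(n-x),\qquad n\in\N .
\]
We bound $\norm{\phi_x-F_0(\cdot-x)}_1$ by splitting the values $y=n-x\ge-2N$ into three groups.
\begin{itemize}
\item Those with $|y|\le N/A$ contribute at most $e^{1/A}-1\le2/A$.
\item Their translates by $jQ$, $j\neq0$, occur only for $j\ge1$, and contribute at most $e^{1/A}\sum_{j\ge1}e^{-jA}\le1/A$.
\item The other residue classes contribute at most $A^{-1}e^2/(1-e^{-A})\le8/A$.
\end{itemize}
Thus $\norm{\phi_x-\mu_s(\cdot-x)}_1\le12/A$, and normalizing $\phi_x$ to mass one at most doubles this distance. It follows that $h^{(s)}=\sum_xf_s(x)\phi_x/\norm{\phi_x}_1$ satisfies (b).

Finally, $h^{(s)}$ is a linear combination of the rank-one sequences $e^{-n/N}\ee(n\xi/Q)$ with $\wh F(\xi)\ne0$. Its rank is therefore at most $(2L)^{d+1}$.
\end{proof}

\paragraph*{Assembling the WFA}
The mass $m_*=\sum_{s\notin\mathcal S}m_s$ of the remaining scales must be restored without adding much error. Let $z$ be the uniform distribution on $\{2^s:0\le s<\lceil\sigma^{-2}\rceil\}$. The output is
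\begin{equation}\label{eq:output}
h=f(0)\mathbf 1_{\{0\}}+\sum_{s\in\mathcal S}h^{(s)}+m_*z .
\end{equation}
It is nonnegative and has total mass one, so it is a stochastic WFA. Its number of states is at most
\begin{equation}\label{eq:size}
1+2^{\lceil\sigma^{-2}\rceil}+\sum_{s\in\mathcal S}(4rA^5)^{d_s+1}.
\end{equation}

\section{Size and Error}\label{sec:error}

It remains to show that $d_s=O(k^{1/r})$ and that the error is $O(\sigma^{1/r})$. We begin with the size, where the parity of $r$ enters.

\begin{lemma}\label{lem:dim}
Let $s$ be a heavy scale. If $r=1$, then $d_s\le18A^3k$. If $r$ is even, then
\[
d_s\le\max\big\{r^2/\sigma,\ r(Ak/\sigma^2)^{1/r}\big\}.
\]
\end{lemma}

\begin{proof}
If $r=1$, then $\hn g\le3$, and \eqref{eq:basic} gives $\sum_n|g_s(n)|^2\le18k/N$. By Parseval's identity on $\Z_Q$, we have $\sum_\xi|\wt{g_s}(\xi/Q)|^2\le18Ak$. Hence $d_s\le|\Gamma_s|\le18A^3k$.

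Now let $r$ be even and $d=d_s\ge1$. Choose $\omega_j$ of modulus one with $\omega_j\wt{f_s}(\xi_j/Q)>0$, and put
\[
\psi(n)=\frac1d\sum_{j=1}^d\operatorname{Re}\big(\omega_j\ee(n\xi_j/Q)\big).
\]
By the definition of $\Gamma_s$, we have $\sum_nf_s(n)\psi(n)>(12\sigma)^{1/r}\sqrt{m_s}$. Since $x\mapsto x^r$ is convex on $\R$, Jensen's inequality gives
\[
\sum_nf_s(n)\psi(n)^r>12\sigma\,m_s^{1-r/2}\ge12\sigma .
\]

For a $Q$-periodic $\Psi$, let $\mat X_\Psi(i,j)=\Psi(i+j)/(2N)$ when $0\le i,j<2N$, and let the other entries be zero. Write $\langle\mat M,\mat X\rangle=\sum_{i,j}\mat M(i,j)\mat X(i,j)$. When $\Psi$ is a character, $\mat X_\Psi$ is the outer product of two unit vectors. Also, each row of $\mat X_\Psi$ contains at most one period of $\Psi$. Therefore
\begin{equation}\label{eq:X}
|\langle\mat M,\mat X_\Psi\rangle|\le\norm{\mat M}\,\norm{\wh\Psi}_1,\qquad
\norm{\mat X_\Psi}_F^2\le A\norm{\wh\Psi}_2^2 .
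\end{equation}
Each $n$ in the support of $f_s$ occurs as $i+j$ at least $N/2$ times. Since $f\ge f_s$ and $\psi^r\ge0$, we obtain
\begin{equation}\label{eq:big}
\langle\H_f,\mat X_{\psi^r}\rangle\ge\frac14\sum_nf_s(n)\psi(n)^r>3\sigma .
\end{equation}

Expand $\psi^r$ into $(2d)^r$ terms. Each has a coefficient of modulus $(2d)^{-r}$ and a frequency $\pm\xi_{i_1}\pm\dots\pm\xi_{i_r}$. Let $\Psi'$ be the sum of the terms with a repeated index, and $\Psi''$ the sum of the others. Then $\norm{\wh{\Psi'}}_1\le r^2/d$.

For a fixed sequence of signs, different tuples $i_1>\dots>i_r$ give different frequencies. Indeed, suppose that two tuples give the same frequency, and consider the first position where they differ. The terms before it cancel. If $i$ is the larger of the two indices at that position, then $\xi_i$ is a signed sum of at most $2r-1$ earlier generators, contrary to its choice. Consequently each frequency receives at most $2^rr!$ terms of $\Psi''$, and
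\[
\norm{\wh{\Psi''}}_2^2\le\norm{\wh{\Psi''}}_\infty\norm{\wh{\Psi''}}_1\le r!/d^r\le(r/d)^r .
\]

Let $\mat R$ be the singular value decomposition of $\H_f$ truncated to rank $k$. Then $\norm{\H_f-\mat R}\le\sigma$, $\norm{\mat R}\le1$ and $\norm{\mat R}_F\le\sqrt k$. By \eqref{eq:X} and \eqref{eq:big},
\[
3\sigma<\langle\H_f-\mat R,\mat X_{\psi^r}\rangle+\langle\mat R,\mat X_{\Psi'}\rangle+\langle\mat R,\mat X_{\Psi''}\rangle
\le\sigma+\frac{r^2}d+\sqrt{Ak(r/d)^r}.
\]
One of the last two terms exceeds $\sigma$, which is the claim.
\end{proof}

For the error, the triangle inequality over the heavy scales would lose a power of $\sigma$ and move the thresholds. We use instead the near-orthogonality of different scales, through the usual paraproduct decomposition. Let $\mat J_s$ and $\mat M_s$ be the coordinate projections onto the indices in $[0,2^{s-3})$ and in $[2^{s-3},2^{s+2})$, respectively. An index lies in at most five of the latter intervals, so
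\begin{equation}\label{eq:overlap}
\sum_s\norm{\mat M_s\mat x}_2^2\le5\norm{\mat x}_2^2 .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $u^{(s)}$ be finitely many sequences, with $u^{(s)}$ supported in $[2^{s-2},2^{s+2})$, and let $\H_s$ be their Hankel matrices. Suppose that $\norm{\H_s}\le\beta$ for all $s$, and that $\sum_s\norm{\H_s\mat J_s\mat x}_2^2\le\beta^2$ for all unit vectors $\mat x$. Then $\hn{\sum_su^{(s)}}\le10\beta$. In particular,
\begin{equation}\label{eq:l2sum}
\Big\|\sum_su^{(s)}\Big\|_H\le10\Big(\sum_s\hn{u^{(s)}}^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The support condition gives $\H_s=\mat M_s\H_s\mat J_s+\mat J_s\H_s\mat M_s+\mat M_s\H_s\mat M_s$. By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, the sum over $s$ of the first terms has norm at most $\sqrt5\beta$. The sum of the second terms is its transpose. The sum of the third terms has norm at most $5\beta$, again by \eqref{eq:overlap}. Finally, $2\sqrt5+5<10$.
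\end{proof}

For $r=1$ we also need a Littlewood--Paley estimate, which we derive from classical theorems in Appendix~\ref{app}.

\begin{lemma}\label{lem:lp}
There is an absolute constant $C_1\ge1$ such that, for every sequence $v$, every $s$ and every unit vector $\mat x$,
\[
\norm{\wt{v_s}}_\infty\le C_1\hn v,\qquad\sum_{j\ge0}\norm{\H_{v_j}\mat J_j\mat x}_2^2\le C_1^2\hn v^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:size} and Lemma~\ref{lem:dim}, the stochastic WFA \eqref{eq:output} has at most $\exp(Bk^{1/r})$ states, with $B$ depending only on $r$ and $\sigma$. Write $\Delta_sv=v_s-\mu_s*v_s$. Then
\[
f-h=\sum_{s\in\mathcal S}\Delta_sf+\sum_{s\in\mathcal S}\big(\mu_s*f_s-h^{(s)}\big)+\sum_{s\notin\mathcal S}f_s-m_*z .
\]
The second term has norm at most $24/A\le\sigma$ by Lemma~\ref{lem:smooth}(b). The third converges in $\ell^1$, and \eqref{eq:l2sum} bounds its norm by $10(\sum_{s\notin\mathcal S}m_s^2)^{1/2}\le10\sigma$. Applied to the atoms of $z$, the same inequality gives $\hn z\le10\sigma$. Hence
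\begin{equation}\label{eq:reduce}
\hn{f-h}\le\Big\|\sum_{s\in\mathcal S}\Delta_sf\Big\|_H+21\sigma .
\end{equation}

For any $v$, the sequence $\Delta_sv$ is supported in $[N/4,4N)$. By Bernstein's inequality, the derivative of its transform is at most $8\pi N$ times the supremum of that transform. Every point is within $1/(2Q)\le1/(64N)$ of a multiple of $1/Q$, and $8\pi/64<1/2$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:grid}
\hn{\Delta_sv}\le2\max_{\xi\in\Z_Q}|\wt{v_s}(\xi/Q)|\,|1-\wt{\mu_s}(\xi/Q)| .
\end{equation}

\emph{The case of even $r$.} Take $v=f$. The product in \eqref{eq:grid} is at most $3m_s/A$ on $\Gamma_s$, by Lemma~\ref{lem:smooth}(a). Outside $\Gamma_s$ it is at most $2(12\sigma)^{1/r}\sqrt{m_s}$. Both quantities are at most $7\sigma^{1/r}\sqrt{m_s}$. Since $\sum_sm_s\le1$, inequalities \eqref{eq:l2sum} and \eqref{eq:reduce} give
\[
\hn{f-h}\le140\sigma^{1/r}+21\sigma\le161\sigma^{1/r}.
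\]

\emph{The case $r=1$.} Write $f=g+q$, where $\hn g\le3$ and $\hn q\le2\sigma$. For $v=g$, the product in \eqref{eq:grid} is at most $9C_1/A$ on $\Gamma_s$, by Lemmas~\ref{lem:smooth}(a) and~\ref{lem:lp}. Outside $\Gamma_s$ it is at most $2/A$. Therefore
\[
\sum_{s\in\mathcal S}\hn{\Delta_sg}\le18C_1\sigma^{-2}/A\le C_1\sigma .
\]

For $q$ we check the two hypotheses of Lemma~\ref{lem:sum}. First, $\hn{\Delta_sq}\le2\norm{\wt{q_s}}_\infty\le4C_1\sigma$. Next, fix a unit vector $\mat x$ and put $y(i)=\sum_{0\le j<N/8}q_s(i+j)\mat x(j)$ for $i\in\Z$. This sequence vanishes for $i<0$, so it equals $\H_{q_s}\mat J_s\mat x$. The vector $\H_{\Delta_sq}\mat J_s\mat x$ is the restriction of $y-\mu_s*y$ to $\N$, and has norm at most $2\norm y_2$. By Lemma~\ref{lem:lp},
\[
\sum_{s\in\mathcal S}\norm{\H_{\Delta_sq}\mat J_s\mat x}_2^2\le(4C_1\sigma)^2 .
\]
Lemma~\ref{lem:sum} now gives $\hn{\sum_{s\in\mathcal S}\Delta_sq}\le40C_1\sigma$, and \eqref{eq:reduce} yields $\hn{f-h}\le(41C_1+21)\sigma$.

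The theorem follows with $C=\max\{161,\,41C_1+21\}$.
\end{proof}

\section{Related Work}

AAK theory was applied to the approximate minimization of one-letter WFAs by \citet{Balle} and \citet{LBPR}, and to black boxes by \citet{LPR}. These works place no sign constraint on the output. Theorem~\ref{thm:main} describes what becomes of their singular-number guarantee under such a constraint.

Much is known about the cost of nonnegative \emph{weights}. Stochastic WFAs are more expressive than probabilistic automata \citep{DE}, and a positive realization of a linear system may need far more states than its rank \citep{BF}. There are related separations for tensor networks \citep{Glasser} and for the nonnegative rank of matrices \citep{KMR}. Such results do not bound the size of a WFA with signed weights and nonnegative values.

In control theory, nonnegativity of the values is called external positivity, and the closest earlier work that we know of belongs to this literature. \citet{GR} modify balanced truncation so that it preserves external positivity, with an error bound, for systems admitting a second-order cone certificate. \citet{GDS} study balanced truncation under positivity assumptions on the minors of the Hankel matrix. Our upper bound needs no structural assumption, and our lower bound shows that no method of polynomial size has a comparable guarantee in terms of $\sigma_k$ for all models.

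Several of our tools are borrowed. Riesz products are classical, and counters modulo distinct primes are a standard source of hard one-letter automata \citep{Chrobak}. Covering the large spectrum by a maximal independent subset is the method of \citet{Chang}. The use of even moments to study that spectrum appears in \citet{Shkredov} and \citet{Bloom}, and \citet{Lee} approximates densities by generalized Riesz products. The bounds in those works depend on a density or a relative entropy. Neither is controlled for a black box, and Lemma~\ref{lem:dim} uses one singular number instead. Smoothing a nonnegative function along the almost-periods of its large frequencies is the idea behind the transference argument of \citet{Green}.

\section{Conclusion}

We determined the exponent of the number of states needed for the approximate minimization of a one-letter language model to return a language model. Keeping the error within a large constant factor of the unconstrained bound costs $2^{\Theta(k)}$ states in the worst case. Accepting a root of that bound lowers the cost in discrete steps, but no fixed root makes it polynomial. Negative values are therefore essential to the small size of the automata produced by AAK theory.

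Our bounds leave some cases open. We do not know the exponent in the windows $\sigma^{1/r}/64<\eta<C\sigma^{1/r}$ for even $r$, where the jumps take place. We have no upper bound for $\sigma<\eta<C\sigma$, so we do not know whether error $\sigma_k+\varepsilon$ is always attainable with $2^{O_\varepsilon(k)}$ states. The constants $b$ and $B$ are also far apart as functions of $\sigma$. Finally, the lower bounds hold over every alphabet, but the extraction procedure relies on Fourier analysis on $\Z$, and the cost over larger alphabets could be higher.

\appendix
\section{Proofs}\label{app}

Lemma~\ref{lem:lp} rests on two classical theorems. Below, $\norm{\cdot}_{\mathcal L^1}$ refers to normalized Lebesgue measure on the unit circle.

\subsection*{Nehari's Theorem}

We use the dual form of the theorem.

\begin{theorem}[\citealp{Nehari}]\label{thm:nehari}
For every sequence $v$, the norm $\hn v$ is the supremum of $|\sum_nv(n)x_n|$ over the polynomials $\sum_{n\ge0}x_nz^n$ of $\mathcal L^1$ norm at most one.
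\end{theorem}

\subsection*{Stein's Multiplier Theorem}

\begin{theorem}[{\citealp{Stein}; see also \citealp{DF}}]\label{thm:stein}
There is an absolute constant $C_0\ge1$ with the following property. If $|\varphi(n)|\le1$ and $(n+1)|\varphi(n+1)-\varphi(n)|\le4$ for all $n\in\N$, then for every polynomial
\[
\Big\|\sum_{n\ge0}\varphi(n)x_nz^n\Big\|_{\mathcal L^1}\le C_0\Big\|\sum_{n\ge0}x_nz^n\Big\|_{\mathcal L^1}.
\]
\end{theorem}

\subsection*{Proof of Lemma~\ref{lem:lp}}

We may assume $\hn v=1$. Every finite sum $\varphi=\sum_s\epsilon_s\chi_s$ with $\epsilon_s\in\{0,\pm1\}$ is bounded by one, vanishes at zero, and has slope at most $2^{1-s}$ in absolute value on $[2^s,2^{s+1}]$. It thus satisfies the hypotheses of Theorem~\ref{thm:stein}, and Theorem~\ref{thm:nehari} gives $\hn{\sum_s\epsilon_sv_s}\le C_0$. In particular $\hn{v_s}\le C_0$. Averaging over independent signs, we get $\sum_s\norm{\H_{v_s}\mat x}_2^2\le C_0^2$ for every unit vector $\mat x$. Since $\H_{v_s}\mat J_s=\H_{v_s}-\H_{v_s}\mat M_s$, inequality \eqref{eq:overlap} yields
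\[
\Big(\sum_s\norm{\H_{v_s}\mat J_s\mat x}_2^2\Big)^{1/2}\le(1+\sqrt5)C_0 .
\]

For the bound on the transform, let $N=2^s$ and $I=\{0,\dots,\lfloor N/2\rfloor\}$. The sequence $v_s$ is supported in $(N/2,2N)$, so
\[
|I|\,\wt{v_s}(\theta)=\sum_{i\in I}\sum_{0\le j<2N}\ee(i\theta)\,v_s(i+j)\,\ee(j\theta).
\]
The right-hand side has modulus at most $C_0\sqrt{2N|I|}$. Since $|I|\ge N/2$, we obtain $\norm{\wt{v_s}}_\infty\le2C_0$. The lemma holds with $C_1=4C_0$. \qed

\end{document}
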